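# Yield Management with Class-Dependent Cancellations: The Best Loss Attainable in Polynomial Time Is $\sqrt T/(\log T)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study seat allocation and overbooking on a single flight leg when a customer's cancellation law may depend on the fare class and the booking date. This problem is a standard application of reinforcement learning because its state space is too large for dynamic programming. We determine, up to the power of a logarithm, how close an efficient method can come to the optimal policy. For a horizon of $T$ periods, we give a polynomial-time algorithm that loses $O(\sqrt{T\log\log T/\log T})$ times the bumping cost, uniformly over all capacities, fares, demands and cancellation laws. It summarizes the bookings by one mean index and a few variance indices. Conversely, a loss of $T^{1/2-\varepsilon}$ is NP-hard to attain for every $\varepsilon>0$. Under the exponential time hypothesis, no polynomial-time method attains $\sqrt T/(\log T)^{21}$. The lower bounds hold even when demand is known in advance and all tickets have the same price.

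**Keywords:** yield management, overbooking, reinforcement learning, function approximation, computational complexity

## 1. Introduction

In yield management, an airline accepts or denies booking requests as they arrive. Some customers later cancel, so the airline sells more tickets than it has seats and pays a penalty for each passenger it must bump. If all bookings cancel at the same rate, their number is a sufficient state and dynamic programming is easy (Subramanian, Stidham, & Lautenbacher, 1999). Otherwise the state must record the class, and in general the date, of every booking.

Gosavi (2004) attacked the general problem with $Q$-$P$-Learning, a reinforcement learning (RL) algorithm based on policy iteration. He compressed the bookings into a single fare-weighted "payload index" and obtained policies that beat the standard industrial heuristic in simulation. The index was found by experiment, and the distance from the optimum was not known. His study raises two questions. Does some small set of indices provably suffice? And how close to the optimum can any efficient method come?

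Policies based on linear programming lose $O(\sqrt T)$ over $T$ periods (Dai, Kleywegt, & Xiao, 2019). In many neighboring models, including overbooking with no-shows alone, such bounds have been improved to $O(1)$ (Freund & Zhao, 2023). We show that with cancellations the worst-case bound can be improved by a power of $\log T$ and, under a standard hypothesis, by no more.

* **Upper bound (Theorem 1).** A policy that consults $K+1$ indices at $K$ fixed dates loses $O(\sqrt{T/K})$, for any $K\le T^{1/7}$. It can be computed in time $(2K)^{O(K)}$ times a polynomial. Polynomial time therefore gives a loss of $O(\sqrt{T\log\log T/\log T})$.
* **Lower bound (Theorem 2).** A loss of $T^{1/2-\varepsilon}$ is NP-hard to attain. Under the exponential time hypothesis, polynomial time cannot give $\sqrt T/(\log T)^{21}$. This applies to every RL algorithm with every function approximator.

Both results come from one observation. At the scale $\sqrt T$, a booking matters through its revenue, its probability of showing up, and the *dates at which its uncertainty is resolved*. The algorithm tracks these dates coarsely. The hardness proof encodes a graph in them.

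The rest of the paper proceeds as follows. Section 2 gives the model and reviews earlier work. Section 3 defines the indices, and Section 4 presents the algorithm. Sections 5 and 6 prove the upper and lower bounds. Section 7 concludes, and three technical proofs are in the appendices.

## 2. The yield management framework

There are periods $1,\dots,T$ and $n$ classes. At most one request arrives in period $t$. It is of class $i$ with probability $\lambda_{ti}$, independently of other periods, and it must be accepted or denied at once.

An accepted request has a cancellation date $\tau\in\{t,\dots,T,\infty\}$, drawn independently from a law that depends on $(t,i)$. The airline learns of the cancellation at the end of period $\tau$. Thus $\tau=T$ is a no-show, and $\tau=\infty$ means that the customer shows up. Write
$$a_{ti}(s)=\Pr(\tau>s),\qquad q_{ti}=a_{ti}(T).$$
The customer's net payment is any function of $(t,i,\tau)$, and its mean is $v_{ti}$. If $S$ customers show up, the airline pays $g(S)$, where $|g(s+1)-g(s)|\le b$. The usual case is $g(S)=b(S-C)^+$, with capacity $C$ and bumping cost $b$.

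A *rule* is a vector in $[0,1]^n$ of acceptance probabilities. A policy $\pi$ chooses the rule $x_t$ from the history before period $t$, possibly using a random seed. Its value is
$$J(\pi)=E\Big[\sum_{t,i}\lambda_{ti}v_{ti}x_{ti}-g(S)\Big].$$
Its *loss* is $J^*-J(\pi)$, where $J^*$ is the optimal value. When flights are repeated independently, $J(\pi)/T$ is the long-run average reward.

The input lists $\lambda,v,a,g$ as rational numbers and has length $|I|\ge nT$. A *polynomial-time policy* is an algorithm that reads the input and makes all its decisions in time $|I|^{O(1)}$. We fix an integer $\Lambda\in[1,T]$ that is at least the expected demand $\sum_{t,i}\lambda_{ti}$. Gosavi works in continuous time, whereas we use the standard discrete periods. Our upper bound depends on $\Lambda$ rather than $T$, so shortening the periods affects only the running time.

### 2.1. Literature overview

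Littlewood (1972) and Belobaba (1989) introduced the classical seat protection rules. Subramanian et al. (1999) formulated the dynamic program with cancellations. Arlotto and Gurvich (2019) and Vera and Banerjee (2021) obtained bounded loss without cancellations, and Arlotto et al. (2026) did so for classes that arrive only during given intervals.

Dai et al. (2019) asked whether bounded loss is possible with overbooking. Freund and Zhao (2023) proved that it is for a fixed set of classes with different no-show probabilities. They also observed that variance matters at order $\sqrt T$ when classes are nearly tied. For heterogeneous cancellations, we know of no earlier hardness result and no efficient $o(\sqrt T)$ guarantee that is uniform over instances.

We follow Papadimitriou et al. (2021) in comparing efficient policies with the optimal online policy. Grouping decisions into blocks with rounded labels is an idea used by Fu, Li, and Xu (2018). Bounding all adaptive policies by smoothing the value function of piecewise constant policies is due to Krylov (1999); see also Jakobsen, Picarelli, and Reisinger (2019). Their estimates assume a bounded drift and a fixed dimension. Neither is available here, since our controls move the load by order $T$ while the noise has order $\sqrt T$.

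### 2.2. No-shows without cancellations

Heterogeneous show probabilities alone cause no difficulty. Suppose that $\tau\in\{T,\infty\}$ always. A sum of independent Bernoulli variables is within Wasserstein distance 1 of the normal law with the same mean and variance (Goldstein, 2010). Hence the two sums $\sum q$ and $\sum q(1-q)$ over accepted requests determine the expected penalty to within $b$. Rounding each summand to a multiple of $1/T$ adds an error of at most $2b$. Dynamic programming on the two rounded sums takes polynomial time and loses at most $6b$.

## 3. Payload indices

Until the end of Section 5 we rescale money so that $b=1$, restoring $b$ in the statements. We extend $g$ to a 1-Lipschitz function on $\mathbb R$ by linear interpolation, keeping it constant outside $[0,T]$.

### 3.1. The expected load

Split period $s$ into an *arrival step* followed by $s$ *cancellation steps*. The $t$th cancellation step reveals whether the booking made in period $t$, if there is one, cancels in period $s$. Every step $e$ thus concerns the request of a single period $t(e)$, which we call its *owner*.

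For $t-1\le s\le T$, put $p_t(s)=q_{ti}/a_{ti}(s)$ if a class $i$ request was accepted in period $t$ and has $\tau>s$. Put $p_t(s)=0$ otherwise. This is the booking's conditional probability of showing up. Let $\mu_t(x)=\sum_i\lambda_{ti}q_{ti}x_i$. For a step with owner $t$, define
$$\Delta_e=\begin{cases}p_t(t-1)-\mu_t(x_t)&\text{at the arrival step,}\\ p_t(s)-p_t(s-1)&\text{at the cancellation step in period } s.\end{cases}$$
Under any policy these are martingale differences with $|\Delta_e|\le1$, and
$$S=\sum_t\mu_t(x_t)+\sum_e\Delta_e .$$

Given the history before period $t$ and the rule $x_t=x$, the variance of $\Delta_e$ is
$$\nu_e(x)=\begin{cases}\sum_i\lambda_{ti}q_{ti}^2x_i-\mu_t(x)^2&\text{at the arrival step,}\\[3pt] \sum_i\lambda_{ti}q_{ti}^2x_i\Big(\dfrac1{a_{ti}(s)}-\dfrac1{a_{ti}(s-1)}\Big)&\text{at the cancellation step in period } s,\end{cases}\tag{1}$$
where classes with $q_{ti}=0$ are omitted. Let $\bar\nu_e$ be the upper bound obtained by dropping $-\mu_t(x)^2$ and setting every $x_i=1$. Over the steps owned by $t$, these bounds telescope to $\sum_i\lambda_{ti}q_{ti}$. Hence $\bar\nu_e\le1$ and $\sum_e\bar\nu_e\le\Lambda$.

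### 3.2. Blocks and plans

Fix an integer $K$ with $1\le K\le\Lambda^{1/7}$. Let $\eta$ be the least multiple of $K$ such that $K\eta\ge\sqrt{2\Lambda/K}$, and define the integers
$$h=K^2\eta^2,\qquad \gamma=\eta^2/K .$$
Since $\sqrt{2\Lambda/K}\ge K^3$, we have
$$\eta\ge K^2,\qquad h\le\eta^3,\qquad \gamma\ge K,\qquad \sqrt h=K\eta\le2\sqrt{2\Lambda/K}.\tag{2}$$

Cut the sequence of steps into consecutive blocks $B_1,\dots,B_K$. Close each of the first $K-1$ blocks as soon as its sum of $\bar\nu_e$ reaches $\Lambda/K$, and give the remaining steps to $B_K$. Blocks may be empty if the steps run out. Each block has a sum of at most $\Lambda/K+1\le h$.

Let $\mathcal T_k$ be the set of periods whose arrival step lies in $B_k$. A *plan* for block $k$ is a list of rules $x=(x_t)_{t\in\mathcal T_k}$. Its revenue, its load, and the variance it commits to block $l$ are
$$R(x)=\sum_{t\in\mathcal T_k}\sum_i\lambda_{ti}v_{ti}x_{ti},\qquad D(x)=\sum_{t\in\mathcal T_k}\mu_t(x_t),\qquad W_l(x)=\sum_{e\in B_l:\ t(e)\in\mathcal T_k}\nu_e(x_{t(e)}).$$
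Note that $W_l(x)=0$ for $l<k$.

Consider any policy, and let $x^k$ be the random list of rules it uses in block $k$. Put
$$\xi_k=\sum_{e\in B_k}\Delta_e,\qquad A_k=\sum_{e\in B_k}\Delta_e^2,\qquad V_k=\sum_{j\le k}W_k(x^j)\le h .$$
The *expected load* $Y_k$ is the sum of the conditional show probabilities of the bookings held when block $k$ starts. It satisfies
$$Y_1=0,\qquad Y_{k+1}=Y_k+D(x^k)+\xi_k,\qquad Y_{K+1}=S.\tag{3}$$

The next lemma, proved in Appendix A.1, says that the rules alone predict the realized variability of each block.

**Lemma 1.** *Under every policy, $E(A_k-V_k)^2\le2h$. In particular, $E|A_k-V_k|\le2\eta^2$.*

## 4. The payload-index algorithm

The *label* of a plan $x$ is the pair $(d,z)$ given by
$$d=\lfloor D(x)\rfloor,\qquad z_l=\gamma\lfloor W_l(x)/\gamma\rfloor\quad(l=1,\dots,K).$$
All labels lie in $\mathcal L=\{0,\dots,T\}\times\{0,\gamma,\dots,h\}^K$, a set of size $(T+1)(K^3+1)^K$. Appendix A.2 shows that linear programming finds a good representative of each label.

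**Lemma 2.** *Given $k$ and $(d,z)\in\mathcal L$, one can in polynomial time either certify that no plan for block $k$ has this label, or find a plan $\hat x$ such that*
$$|D(\hat x)-d|\le K+2,\qquad |W_l(\hat x)-z_l|\le5\gamma\quad\text{for all } l,$$
*and $R(\hat x)\ge R(x)$ for every plan $x$ for block $k$ with this label.*

The algorithm in figure 1 solves a $K$-stage problem whose actions are labels. Its state consists of the expected load $y$ and the vector $w$ of variance committed to each block.

---

**Step 1.** For each $k$, apply Lemma 2 to every element of $\mathcal L$. Let $\mathcal A_k$ be the set of labels for which a plan $\hat x$ is returned, and put $\hat R_k(d,z)=\lceil R(\hat x)\rceil$.

**Step 2.** Put $\mathcal W_1=\{0\}$ and $\mathcal W_{k+1}=\{w+z: w\in\mathcal W_k,\ (d,z)\in\mathcal A_k\}$.

**Step 3.** Put $U_{K+1}(y,w)=-g(y)$. For $k=K,\dots,1$, $w\in\mathcal W_k$ and $(d,z)\in\mathcal A_k$, put
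$$Q_k(y,w;d,z)=\hat R_k(d,z)+E\,U_{k+1}\big(y+d+\zeta(w_k+z_k),\,w+z\big),$$
$$U_k(y,w)=\max_{(d,z)\in\mathcal A_k}Q_k(y,w;d,z),$$
where $\zeta(u)$ is a sum of $u$ independent fair signs $\pm1$.

**Step 4 (the policy).** Start with $w=0$. When block $k$ starts, let $y$ be the integer nearest to $Y_k$. Choose a label maximizing $Q_k(y,w;\cdot)$, follow its plan throughout the block, and replace $w$ by $w+z$.

---

*Figure 1.* The payload-index algorithm.

*Comment 1.* Any sequence of plans commits at most $h$ to each block. By Lemma 2, every coordinate of every $w\in\mathcal W_k$ is therefore a multiple of $\gamma$ in $[0,h+5K\gamma]\subseteq[0,6h]$. Hence $|\mathcal W_k|\le(6K^3+1)^K$.

*Comment 2.* Step 3 defines $Q_k$ and $U_k$ for all real $y$, and by induction they are 1-Lipschitz in $y$. Step 4 needs them only at integers in $[0,T]$. For these the recursion visits only integers with $|y|\le T+K(T+6h)$, and all numbers have polynomial length. The running time is thus $(2K)^{O(K)}|I|^{O(1)}$.

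*Comment 3.* Step 4 uses a nearest-integer lookup on an index, as Gosavi's method does. Here bookings are weighted by their current show probabilities instead of their fares, and the variance indices $w$ are added.

## 5. Performance analysis

Let $G$ be standard normal, and write $P_uf(y)=Ef(y+\sqrt u\,G)$. The operator $P_u$ preserves inequalities, and $P_uP_{u'}=P_{u+u'}$. If $f$ is 1-Lipschitz, then
$$|P_uf(y)-P_{u'}f(y')|\le|y-y'|+\sqrt{|u-u'|}.\tag{4}$$
On $U_k$, the operator acts in the variable $y$. We need the following form of the martingale central limit theorem, which is proved in Appendix A.3.

**Lemma 3.** *Let $f$ be 1-Lipschitz. Let $\xi$ be the sum, and $A$ the sum of squares, of finitely many martingale differences bounded by 1 in absolute value. Let $u\ge0$ be a constant, and let $V$ be any random variable with values in $[0,u]$. Then*
$$\big|E\,P_{u-V}f(\xi)-P_uf(0)\big|\le7(u+1)^{1/3}+2\sqrt{E|A-V|}.$$

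*Remark 1.* The variable $V$ may depend on the whole martingale. This lets us handle policies that react to the noise within a block.

*Remark 2.* If $u\le6h$, the first term is at most $14\eta$ by (2). If also $E|A-V|\le7\eta^2$, the whole bound is at most $20\eta$. By Jensen's inequality, the same holds on average when the lemma is applied conditionally.

**Theorem 1.** *For every instance and every integer $1\le K\le\Lambda^{1/7}$, the algorithm of figure 1 runs in time $(2K)^{O(K)}|I|^{O(1)}$, and its policy has loss at most*
$$215\,b\sqrt{\Lambda/K}.$$

**Proof of Theorem 1:** Comment 2 gives the running time. We show that no policy earns much more than $U_1(0,0)$, and that ours earns almost as much.

Apply Lemma 3 to the signs in Step 3, with $A=V=u=w_k+z_k\le6h$. For all $y$, all $w\in\mathcal W_k$ and all $(d,z)\in\mathcal A_k$, this gives
$$\big|Q_k(y,w;d,z)-\hat R_k(d,z)-P_{w_k+z_k}U_{k+1}(y+d,w+z)\big|\le14\eta.\tag{5}$$

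*An upper bound on every policy.* Take any policy, and let $(d^k,z^k)$ be the label of its random plan $x^k$. By Lemma 2, this label lies in $\mathcal A_k$, and $\hat R_k(d^k,z^k)\ge R(x^k)$. Put
$$w^k=\sum_{j<k}z^j,\qquad \hat V_k=w^k_k+z^k_k.\tag{6}$$
Labels round down, so $0\le\hat V_k\le V_k\le h$ and $V_k-\hat V_k\le K\gamma=\eta^2$. By (5), on every sample path and for *every* real $y$,
$$U_k(y,w^k)\ge R(x^k)+P_{\hat V_k}U_{k+1}(y+d^k,w^{k+1})-14\eta .$$

Fix the sample path, apply $P_{h-\hat V_k}$ to both sides, and evaluate at $y=Y_k+\xi_k$. By (3), $y+d^k$ is within 1 of $Y_{k+1}$. Hence
$$P_{h-\hat V_k}U_k(Y_k+\xi_k,w^k)\ge R(x^k)+P_hU_{k+1}(Y_{k+1},w^{k+1})-15\eta.\tag{7}$$
The load $d^k$, which may be large and correlated with $\xi_k$, does not appear on the left.

Both $Y_k$ and $w^k$ are known when block $k$ starts. Condition on the history at that moment, and apply Lemma 3 with $f=U_k(Y_k+\cdot\,,w^k)$, $u=h$ and $V=\hat V_k$. Lemma 1 gives $E|A_k-\hat V_k|\le3\eta^2$. By Remark 2, the left side of (7) has mean at most $E\,P_hU_k(Y_k,w^k)+20\eta$. Summing over $k$, we obtain
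$$P_hU_1(0,0)\ge E\Big[\sum_kR(x^k)-P_hg(S)\Big]-35K\eta .$$
By (4), removing $P_h$ at the two ends costs at most $2\sqrt h=2K\eta$. Therefore
$$J^*\le U_1(0,0)+37K\eta.\tag{8}$$

*A lower bound on our policy.* Now let $(d^k,z^k)$ and $x^k$ be the label and plan chosen in Step 4, and define $w^k$ and $\hat V_k$ by (6). All of these are known when block $k$ starts. Lemma 2 gives $|\hat V_k-V_k|\le5K\gamma=5\eta^2$, so $E|A_k-\hat V_k|\le7\eta^2$.

Apply Lemma 3 conditionally, with $u=V=\hat V_k\le6h$. Since $|D(x^k)-d^k|\le K+2\le3\eta$, we get
$$E\,U_{k+1}(Y_{k+1},w^{k+1})\ge E\,P_{\hat V_k}U_{k+1}(Y_k+d^k,w^{k+1})-23\eta .$$
Also $R(x^k)\ge\hat R_k(d^k,z^k)-1$. Rounding $Y_k$ moves it by at most $1/2$, so $Q_k(Y_k,w^k;d^k,z^k)\ge U_k(Y_k,w^k)-1$. Together with (5), these facts give
$$E\big[R(x^k)+U_{k+1}(Y_{k+1},w^{k+1})\big]\ge E\,U_k(Y_k,w^k)-39\eta .$$
Summing over $k$ shows that our policy earns at least $U_1(0,0)-39K\eta$. By (8) and (2), its loss is at most $76K\eta\le215\sqrt{\Lambda/K}$. □

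**Corollary 1.**

*(a) A polynomial-time policy has loss $O\big(b\sqrt{\Lambda\log\log\Lambda/\log\Lambda}\big)$ as $\Lambda\to\infty$, uniformly over instances.*

*(b) For $0<\varepsilon<1$ and $\Lambda\ge\lceil(215/\varepsilon)^2\rceil^7$, a loss of $\varepsilon b\sqrt\Lambda$ is attainable in time $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}|I|^{O(1)}$.*

*(c) Suppose that payments are at most $b$ in absolute value, and that the probabilities are accessible only through a simulator. With $\Lambda=T$, the same bounds hold in expectation after $nT^5$ simulated flights, up to an additional $6b$.*

**Proof:** For (a) take $K=\lfloor\log\Lambda/\log\log\Lambda\rfloor$, and for (b) take $K=\lceil(215/\varepsilon)^2\rceil$.

For (c), accept every request in the simulator. A period has at most $3nT$ outcomes, an outcome being a class and a cancellation date, or no request. Its empirical law is therefore within expected total variation $\sqrt{nT/(nT^5)}=T^{-2}$ of the true law. The two product laws are then within $1/T$ in expectation. The profit of a flight ranges over an interval of length at most $3bT$. Hence the largest difference between the true and empirical values of a policy has mean at most $3b$. Run the algorithm on the empirical instance, and stop selling after any event of empirical probability zero. □

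## 6. Hardness analysis

We use two known results. The first concerns MAX-CUT on multigraphs with $m$ vertices and at most $m$ edges. This problem is NP-hard. It cannot be solved in time $2^{o(m)}$ under the *exponential time hypothesis* (ETH), which says that 3-SAT on $k$ variables cannot be decided in time $2^{o(k)}$. This follows from the sparsification lemma of Impagliazzo, Paturi, and Zane (2001) and the linear-size reductions in Papadimitriou (1994, Chapter 9). We take ETH in the form that also excludes randomized algorithms.

The second is the Berry–Esseen theorem (Feller, 1971, Section XVI.5). Let $\Xi$ be a sum of independent centered variables bounded by 1 in absolute value, with total variance $s^2$. The theorem gives $\sup_y|\Pr(\Xi<y)-\Phi(y/s)|=O(1/s)$, where $\Phi$ is the standard normal distribution function. It follows that, for any $s_0>0$,
$$\sup_y\big|\Pr(\Xi<y)-\Phi(y/s_0)\big|=O\Big(\frac1{s_0}+\frac{|s^2-s_0^2|}{s_0^2}\Big).\tag{9}$$
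Indeed, (9) is trivial if $|s^2-s_0^2|\ge s_0^2/2$, and otherwise it follows from the boundedness of $y\Phi'(y)$.

**Theorem 2.** *Consider instances in which demand is deterministic, every ticket costs 1 and is fully refunded on cancellation, and $g(S)=2(S-C)^+$.*

*(a) Fix $\varepsilon>0$. It is NP-hard to approximate $J^*$ within $T^{1/2-\varepsilon}$. No deterministic polynomial-time policy always has loss at most $T^{1/2-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$, and no randomized one does unless $\mathrm{RP}=\mathrm{NP}$.*

*(b) Under ETH, no polynomial-time policy has loss at most $\sqrt T/(\log T)^{21}$ on all instances with $T$ large.*

*(c) Under ETH, no algorithm that is given $\varepsilon$ attains loss $\varepsilon\sqrt T$ in time $2^{O(\varepsilon^{-1/21})}|I|^{O(1)}$, even when the demand is at least $\varepsilon^{-15}$.*

### 6.1. The construction

Take a multigraph on $\{1,\dots,m\}$ with no loops and at most $m$ edges. By adding isolated vertices, we may assume that $m$ exceeds any given constant. For an integer $p\ge60$, put
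$$\sigma=m^p,\qquad C=2\sigma^2,\qquad N=4\sigma^2/m,\qquad L=\sigma/m^{11},\qquad\delta=m^{-3}.$$
Let $\ell\le4m$ be four times the number of edges. The horizon has three parts.

1. *Early sales.* There are $N$ requests of each class $i=1,\dots,m$ and $mN$ requests of a class 0, one per period. Nobody cancels during this part.
2. *Rounds $j=1,\dots,\ell$.* A round begins with a period that has no request, at the end of which early bookings may cancel. It continues with $L$ periods, each with one *late* request that never cancels.
3. *Departure.* In one last period with no request, the no-shows are revealed.

Thus $8\sigma^2\le T\le9\sigma^2$.

Assign four consecutive rounds to each edge $\{i,i'\}$, with signs $\chi_j=+1,-1,-1,+1$ in that order. In these rounds put $s_{ij}=\chi_j$ and $s_{i'j}=-\chi_j$, and let the corresponding number be 0 for all other early classes. For every early class $i$ define
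$$r_{ij}=\tfrac34+\delta(2j+s_{ij})\in\big[\tfrac34,\tfrac78\big].$$
An early booking of class $i$ survives round $j$ with probability $1/(1+r_{ij})$ and shows up with probability $1/2$. This is a valid law because $r_{ij}$ is nondecreasing in $j$.

The profit is $S-2(S-C)^+=C-|S-C|$, so the airline wants to minimize $E|S-C|$. Suppose that it accepts $Nx_i$ requests of class $i$ for $i=1,\dots,m$, and $M$ early requests in all. Let $\Gamma(x,M)$ be the least value of $E|S-C|$ attainable afterwards. Define
$$\operatorname{cut}(x)=\sum_{\text{edges }\{i,i'\}}(x_i-x_{i'})^2,\qquad H(r)=\frac1\pi\arcsin\sqrt r,\qquad\kappa=H''(\tfrac34)=\frac8{3\sqrt3\,\pi},$$
and
$$\beta=\frac{2\kappa L\delta^2}{m^2}=2\kappa\sigma m^{-19},\qquad\Gamma_0=\sigma\sqrt{2/\pi}-L\sum_{j=1}^{\ell}H\big(\tfrac34+2\delta j\big).$$

**Lemma 4.** *For $m$ above an absolute constant and every feasible choice $(x,M)$,*
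$$\Gamma(x,M)\ge\Gamma_0-\beta\operatorname{cut}(x)-\beta/8,\qquad\Gamma(x,2C)\le\Gamma_0-\beta\operatorname{cut}(x)+\beta/8 .$$

**Proof:** All implied constants in this proof are absolute. Let $Z$ be the number of early customers who show up, minus $C$. Then $Z+C$ is binomial with parameters $M$ and $1/2$. Write $EZ=\theta\sigma$. Let $X\in[0,\ell L]$ be the number of late requests accepted, so that $S-C=Z+X$.

If $|\theta|>1$, then $\Gamma\ge\sigma-\ell L\ge\sigma\sqrt{2/\pi}\ge\Gamma_0$, and we are done. Assume from now on that $|\theta|\le1$. Then $M/4=\sigma^2+O(\sigma)$.

*Separating the rounds.* With $\operatorname{sgn}0=1$, we have
$$0\le|Z+X|-|Z|-X\operatorname{sgn}Z\le2\ell L\cdot\mathbf 1\{-\ell L\le Z<0\}.$$
Each value of $Z$ has probability $O(1/\sigma)$, so the right side has mean $O(m^2L^2/\sigma)$.

Let $\mathcal F_j$ record the cancellations through round $j$. The quantity $E[X\operatorname{sgn}Z]$ is minimized by accepting all $L$ requests in round $j$ when $\Pr(Z<0\mid\mathcal F_j)>1/2$, and none otherwise. Therefore
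$$\Gamma=E|Z|-L\sum_jI_j+O(m^2L^2/\sigma),\qquad I_j=E\big(2\Pr(Z<0\mid\mathcal F_j)-1\big)^+.\tag{10}$$
Lemma 3, with $u=V=\sigma^2$ and $A=M/4$, gives
$$E|Z|=\sigma\psi(\theta)+O(\sigma^{2/3}),\qquad\psi(\theta)=E|G+\theta|.\tag{11}$$

*The value of one round.* Let round $j$ belong to the edge $\{i,i'\}$, and put
$$\omega=(x_i-x_{i'})/m,\qquad r_j=\tfrac34+2\delta j+\delta\chi_j\omega\in\big[\tfrac34,\tfrac78\big].$$
A booking of class $k$ that survives round $j$ shows up with probability $(1+r_{kj})/2$. Hence each class $k$ booking contributes $r_{kj}/4$ to the variance of $Y=E[Z\mid\mathcal F_j]$, and it contributes $(1-r_{kj})/4$ to the mean of $\operatorname{Var}(Z\mid\mathcal F_j)$. Summing over the bookings gives
$$\operatorname{Var}Y=\sigma^2r_j+O(\sigma),\qquad E\big|\operatorname{Var}(Z\mid\mathcal F_j)-\sigma^2(1-r_j)\big|=O(\sigma).$$
The second estimate also uses the fact that $\operatorname{Var}(Z\mid\mathcal F_j)$ is a sum of $M$ independent terms in $[0,1/4]$.

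Apply (9) to $Z-Y$, conditionally on $\mathcal F_j$. It shows that $\Pr(Z<0\mid\mathcal F_j)$ differs from $\Phi\big(-Y/(\sigma\sqrt{1-r_j})\big)$ by $O(1/\sigma)$ in mean absolute value. Next apply (9) to $Y-\theta\sigma$. It shows that the distribution functions of $Y$ and $\sigma\sqrt{r_j}\,G$ differ by $O(|\theta|+1/\sigma)$. The same bound then holds for the means of any monotone function with values in $[0,1]$. Thus
$$I_j=E\Big(2\Phi\big(G\sqrt{r_j/(1-r_j)}\big)-1\Big)^++O(|\theta|+1/\sigma).$$

The expectation on the right equals $\Pr\big(|G'|<G\sqrt{r_j/(1-r_j)}\big)$, where $G'$ is an independent standard normal. This event is a planar wedge of angle $2\arcsin\sqrt{r_j}$. Hence
$$I_j=H(r_j)+O(|\theta|+1/\sigma).\tag{12}$$

*The value of one edge.* The function $H$ is smooth on $[3/4,7/8]$. Expand $H(r_j)$ about $3/4+2\delta j$, and sum over the four rounds of an edge. Since $\sum\chi_j=\sum j\chi_j=0$, the first-order terms sum to $\delta\omega\cdot O(\delta^2)$. The second-order remainders sum to $2\delta^2\omega^2(\kappa+O(m\delta))$. As $|\omega|\le1/m$, each edge contributes $2\kappa\delta^2\omega^2+O(\delta^3/m)$. Consequently
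$$L\sum_jH(r_j)=L\sum_jH\big(\tfrac34+2\delta j\big)+\beta\operatorname{cut}(x)+O(L\delta^3).\tag{13}$$

*Collecting the errors.* Each of $m^2L^2/\sigma$, $\sigma^{2/3}$, $mL/\sigma$ and $L\delta^3$ is at most $\sigma m^{-20}=O(\beta/m)$. So (10)–(13) give
$$\Gamma=\Gamma_0-\beta\operatorname{cut}(x)+\sigma\big(\psi(\theta)-\psi(0)\big)+O(mL|\theta|)+O(\beta/m).$$
When $M=2C$ we have $\theta=0$, which proves the upper bound.

For the lower bound, note that $\psi'(0)=0$ and $\psi''=2\Phi'\ge2/5$ on $[-1,1]$. Hence $\psi(\theta)-\psi(0)\ge\theta^2/5$. Completing the square, the two terms containing $\theta$ sum to at least $-O(m^2L^2/\sigma)=-O(\beta/m)$. □

### 6.2. Proof of Theorem 2

Let $c^*$ be the size of a maximum cut. The function $\operatorname{cut}(x)$ is convex in each coordinate. We can therefore round the coordinates to 0 or 1, one at a time, without decreasing it. In particular, its maximum over $[0,1]^m$ is $c^*$. Class 0 makes $M=2C=mN$ feasible for every $x\in\{0,1\}^m$. Lemma 4 now gives
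$$|J^*-(C-\Gamma_0)-\beta c^*|\le\beta/8.\tag{14}$$
The numbers $\Gamma_0$ and $\beta$ can be computed to any required precision. So an estimate of $J^*$ within $\beta/4$ determines $c^*$.

Next, suppose that a policy has loss at most $\beta/4$. Run it through the early sales, and let $x$ be the resulting vector, which may be random. By Lemma 4, the policy's value is at most $C-\Gamma_0+\beta E\operatorname{cut}(x)+\beta/8$. With (14), this gives
$$E[c^*-\operatorname{cut}(x)]\le1/2.$$
By Markov's inequality, $\operatorname{cut}(x)>c^*-1$ with probability at least $1/2$. For a deterministic policy this holds surely. Rounding $x$ then produces a maximum cut.

For large $m$ we have $\beta/4\ge\sqrt T\,m^{-20}$, and the instance can be written down in time $T^{O(1)}$. It remains to choose $p$.

For (a), take $p=\max\{60,\lceil10/\varepsilon\rceil\}$. Then $T$ is polynomial in $m$, and $T^\varepsilon\ge m^{20}$.

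For (b), take $p=\lceil m^{20/21}\rceil$. Then $(\log T)^{21}\ge p^{21}\ge m^{20}$, while $T^{O(1)}=2^{O(p\log m)}=2^{o(m)}$.

For (c), take $p=150$ and $\varepsilon=m^{-20}$. The demand exceeds $m^{300}=\varepsilon^{-15}$, and the running time would be $2^{O(m^{20/21})}m^{O(1)}=2^{o(m)}$. □

*Remark 3.* A flight can be simulated in polynomial time. Any RL method that trains and acts in polynomial time is therefore a randomized polynomial-time policy, and Theorem 2 applies to it.

*Remark 4.* In the construction, cancellation rates depend only on the class and the calendar date. Since each period has only one possible class, the instance can also be read as having a single class whose law depends on the booking date. Thus either kind of dependence is enough for hardness.

*Remark 5.* There are $n=m+2$ classes. By increasing $p$, part (a) extends to losses of $n^cT^{1/2-\varepsilon}$ for any fixed $c$. The theorem leaves room for bounded loss on a fixed set of classes. For an efficient policy, however, that bound cannot be polynomial in the number of classes unless $\mathrm{RP}=\mathrm{NP}$.

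## 7. Conclusions

Under ETH, the best worst-case loss attainable in polynomial time for single-leg yield management with cancellations is $\sqrt T/(\log T)^{\Theta(1)}$ times the bumping cost. For large $T$, a loss of $\varepsilon\sqrt T$ can be attained with $O(\varepsilon^{-2})$ payload indices, and the computation it requires is exponential in a power of $1/\varepsilon$. With no-shows alone, a constant loss is attainable in polynomial time. The difficulty therefore comes from the timing of cancellations.

Our constants are too large to give a useful guarantee for a 100-seat aircraft. The exact power of the logarithm, which lies between $1/2$ and 21, remains open. The hard instances use specially designed cancellation laws, so the uniform law in Gosavi's experiments may admit a much smaller loss. Extending Theorem 1 to networks of legs is another natural question.

## A. Appendices

### A.1. Proof of Lemma 1

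Let $\mathcal G_t$ record the policy's seed and everything about the requests of periods $1,\dots,t$, including their eventual cancellation dates. The rule $x_t$ is $\mathcal G_{t-1}$-measurable.

Let $A_{kt}$ be the sum of $\Delta_e^2$ over the steps in $B_k$ owned by $t$. It is $\mathcal G_t$-measurable, and $E[A_{kt}\mid\mathcal G_{t-1}]$ is the sum of $\nu_e(x_t)$ over the same steps. Hence
$$A_k-V_k=\sum_t\big(A_{kt}-E[A_{kt}\mid\mathcal G_{t-1}]\big).$$
The terms are orthogonal, so $E(A_k-V_k)^2\le\sum_tEA_{kt}^2$.

Given $\mathcal G_{t-1}$, the $\Delta_e$ owned by $t$ are the increments of a martingale with values in $[0,1]$. After any one of them, the remaining squared increments have a conditional expected sum of at most $1/4$. Expanding the square and using $\Delta_e^4\le\Delta_e^2$ gives
$$EA_{kt}^2\le\big(1+2\cdot\tfrac14\big)EA_{kt}.$$
Since $\sum_tEA_{kt}=EV_k\le h$, the first claim follows. The second follows from $\sqrt{2h}\le2\eta^2$. □

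### A.2. Proof of Lemma 2

Let $\phi_t(x)\in[0,1]^{K+1}$ be the contribution of the rule $x$ in period $t$ to $(D,W_1,\dots,W_K)$. By (1), its only nonlinear term is $-\mu_t(x)^2$. For $j=0,\dots,T-1$, let
$$X_{tj}=\{x\in[0,1]^n: j/T\le\mu_t(x)\le(j+1)/T\}.$$
On $X_{tj}$, replace $\mu_t(x)^2$ by $(j/T)^2$. This gives an affine map $\phi_{tj}$ with $0\le\phi_{tj}-\phi_t\le2/T$ in each coordinate.

For each $t\in\mathcal T_k$, choose probability weights $\alpha_{tj}$ and, where the weight is positive, rules $x^{tj}\in X_{tj}$. Maximize the weighted revenue subject to
$$\sum_{t,j}\alpha_{tj}\phi_{tj}(x^{tj})\in[d,d+1]\times\prod_l[z_l,z_l+\gamma+2].\tag{15}$$
This is a linear program of polynomial size in the variables $\alpha_{tj}$ and $\alpha_{tj}x^{tj}$. Every plan with label $(d,z)$ gives a feasible point with the same revenue. Infeasibility therefore certifies that there is no such plan.

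Otherwise, take an optimal solution and round it by the Shapley–Folkman argument (Starr, 1969). Freeze its rules, and optimize the weights again while holding the $K+1$ sums in (15) fixed. A basic optimal solution has at most $|\mathcal T_k|+K+1$ positive weights. So at most $K+1$ periods use more than one rule.

In each period select, among the rules with positive weight, one of highest revenue. Call the resulting plan $\hat x$. Its revenue is at least the optimum of the linear program. Each coordinate of $\sum_t\phi_t(\hat x_t)$ is within $K+1$ of the corresponding coordinate of
$$\sum_{t,j}\alpha_{tj}\phi_t(x^{tj})\in[d,d+1]\times\prod_l[z_l-2,z_l+\gamma+2].$$
Thus $|D(\hat x)-d|\le K+2$ and $|W_l(\hat x)-z_l|\le\gamma+K+3\le5\gamma$. □

### A.3. Proof of Lemma 3

We use Lindeberg's method with additional smoothing, as in Bolthausen (1982). Let $\xi_j$ and $A_j$ be the partial sums of the differences and of their squares. Let $\tau$ be the first index with $A_j>u$, or the last index if there is none. Then $A_\tau\le u+1$. Either $A_\tau=A$ or $V\le u<A_\tau\le A$, so both $|A_\tau-V|$ and $A-A_\tau$ are at most $|A-V|$. In particular,
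$$E(\xi-\xi_\tau)^2=E(A-A_\tau)\le E|A-V|.\tag{16}$$

Put $\rho=(u+1)^{1/3}\ge1$ and $F(y,w)=P_wf(y)$. For $w>0$ we have $F_w=\frac12F_{yy}$. Gaussian integration by parts and $|f'|\le1$ give
$$|F_{yyy}|\le\frac{E|G^2-1|}{w}\le\frac{\sqrt2}{w},\qquad|F_{yyyy}|\le\frac{E|G^3-3G|}{w^{3/2}}\le\frac{\sqrt6}{w^{3/2}}.$$

Suppose that $|\Delta|\le1$ and $w-\Delta^2\ge\rho^2$. For $s\in[0,1]$, let $\varphi(s)=F(y+s\Delta,w-s^2\Delta^2)$. Then $\varphi'(0)=\Delta F_y(y,w)$, and
$$|\varphi''(s)|=\big|-2s\Delta^3F_{yyy}+s^2\Delta^4F_{yyyy}\big|\le6\Delta^2/\rho^2 .$$
Hence
$$\big|F(y+\Delta,w-\Delta^2)-F(y,w)-\Delta F_y(y,w)\big|\le3\Delta^2/\rho^2 .$$

Apply this along the sequence $M_j=F(\xi_j,\,u+1+\rho^2-A_j)$ for $j\le\tau$. The first-order terms have mean zero, so
$$|EM_\tau-M_0|\le3(u+1)/\rho^2=3\rho .$$
By (4), $|M_0-P_uf(0)|\le2\rho$ and
$$|M_\tau-P_{u-V}f(\xi)|\le|\xi-\xi_\tau|+2\rho+\sqrt{|A-V|}.$$
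Taking expectations and using (16) and Jensen's inequality completes the proof. □
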